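\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,a4wide,hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newenvironment{prf}[1]{\par\medskip\noindent\textbf{Proof#1.}\ }{\hfill$\square$\par\medskip}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Nested Pillai's trace statistics and the exact maximin power for two covariance matrices when the dimension reaches the total sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether two normal covariance matrices of arbitrary structure can still be compared when the dimension $p$ reaches the total sample size $N$, the point at which every test based on the Beta matrix degenerates. We introduce nested Pillai's trace statistics and derive their joint limiting distribution under both the null and the alternative hypotheses. Three conclusions follow. (1) For equal sample sizes, the barrier for testing in Pillai's distance is $p=2N$ rather than $p=N$. Between these values, the best power that any level-$\alpha$ test can guarantee at squared distance $2(p-N)+r\sqrt N$ tends to $\Phi(r^2/(8\sqrt3)-z_\alpha)$. (2) The maximin power has a closed form throughout the critical window $N-p=O(\sqrt N)$. The nested statistics attain it, and Pillai's test attains it only up to an explicit threshold. (3) For every $p\ge N$, detectability is governed by the relative eigenvalues that remain after $p-N$ are deleted at each end of the spectrum.
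\end{abstract}

\end{frontmatter}

\section{Introduction}

In genomics, finance and signal processing, covariance matrices often have to be compared on the basis of few observations of many variables. It then matters both how to test and when no test can succeed. Cai and Ma \cite{CaiMa} found the minimax separation rate of the one-sample identity test. Johnstone and Onatski \cite{JO} derived power envelopes for eigenvalue tests against a single spike, and Hansen et al.\ \cite{HPT} obtained the envelope of the average power against dense alternatives to a known matrix.

In the two-sample problem
\begin{equation}\label{hypo}
H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_1\ne\Sigma_2,
\end{equation}
the common matrix is a nuisance parameter, and the available tests fall into two groups. The first group allows a very large dimension but measures $\Sigma_1-\Sigma_2$ in a way that depends on the coordinates. Schott \cite{Schott}, Li and Chen \cite{LiChen} and D\"ornemann \cite{Dornemann} estimated the Frobenius norm, Cai et al.\ \cite{CLX} used the largest entry, and Ding et al.\ \cite{DHW} compared sample spectra. Wu and Li \cite{WuLi} first projected the data, while Shu and Zhu \cite{ShuZhu} first transformed them linearly. The second group is affine invariant and so needs no assumption on the common matrix. Bai et al.\ \cite{BJYZ} and Zheng \cite{Zheng} treated the $F$ matrix, and Bai et al.\ \cite{BHPZ} passed to the Beta matrix, which allows the dimension to exceed both sample sizes. On this basis, Zhang et al.\ modified the likelihood ratio statistic \cite{ZHB17} and Pillai's trace statistics \cite{ZHB20}; see also Koo et al.\ \cite{Koo}.

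The second group stops at $p=n_1+n_2$. From there on, the linear group acts transitively on data matrices of full rank, so every invariant test is constant. We determine whether this barrier belongs to the method or to the problem, and what the best possible power is at and beyond it.

Let the $p\times N$ matrix $X$, $N=n_1+n_2$, have independent columns, the first $n_1$ from $\cN(0,\Sigma_1)$ and the others from $\cN(0,\Sigma_2)$. Put $c_l=n_l/N$, $\tau=\sqrt{n_2/n_1}$ and $\gamma=\tau-\tau^{-1}$. Write $\bar\Sigma=c_1\Sigma_1+c_2\Sigma_2=\mathbf L\mathbf L^\top$ for the Cholesky decomposition, and define
\[
D=\sqrt{c_1c_2}\,\mathbf L^{-1}(\Sigma_1-\Sigma_2)\mathbf L^{-\top},\qquad\text{so that}\qquad
\tr D^2=\sum_{l=1}^2c_l\tr(\Sigma_l\bar\Sigma^{-1}-I)^2 .
\]
Thus $\tr D^2$, which we call the squared Pillai distance, is the population version of the quadratic statistic in \cite{ZHB20}. Each eigenvalue $x$ of $\Sigma_2^{-1}\Sigma_1$ gives the eigenvalue $\sqrt{c_1c_2}(x-1)/(c_1x+c_2)\in(-\tau^{-1},\tau)$ of $D$.

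Let $J=\operatorname{diag}(\tau I_{n_1},-\tau^{-1}I_{n_2})$. For $k<N$, let $X_k$ consist of the first $k$ rows of $X$, and let $Q_k=I-X_k^\top(X_kX_k^\top)^{-1}X_k$. The \emph{nested Pillai's trace statistics} are
\[
\zeta_k=\frac{N\tr JQ_k}{N-k},\qquad Z_{kl}=\frac{N^2\tr JQ_kJQ_l}{(N-k)(N-l)}-N .
\]
When $\max(n_1,n_2)\le p<N$, the eigenvalues of the Beta matrix other than $0$ and $1$ are those of $c_2I-\sqrt{c_1c_2}\,Q_pJQ_p$ on $\ker X$. Hence $(\zeta_p,Z_{pp})$ is an affine transform of the two modified statistics of \cite{ZHB20}. Our main result, Theorem \ref{th2}, gives the exact limit of the maximin power among all tests and shows that a weighted sum of the $Z_{kl}$ attains it. To our knowledge, even the order of the detection boundary in an invariant distance was not known for $p\ge N$.

Two devices drive the proofs. For the limiting distribution, we enlarge the samples and remove the extra observations in random directions. The law of each removal does not involve $\Sigma_1$ or $\Sigma_2$, and $Z_{kl}$ becomes an approximate reverse martingale started at its population value. For optimality, we construct alternatives from random orthogonal blocks, whose likelihood can be evaluated one block at a time.

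Several ideas are borrowed. Reduction by a triangular group in place of the full linear group goes back to the Hunt--Stein theorem \cite{LR} and to Giri and Kiefer \cite{GK}. Hoff \cite{Hoff} studied the limits of testing under an unrestricted covariance in a matrix normal model. Deriving a weighted quadratic test and a prior from one extremal problem follows Ingster and Suslina \cite{IS}. Identifying a likelihood ratio through its second moment is the idea behind small subgraph conditioning \cite{Janson}. Under the null hypothesis and in the proportional regime, the joint fluctuations of nested Jacobi spectra were found by Borodin and Gorin \cite{BG}.

Section 2 gives the limiting distribution and Section 3 the optimality results. Section 4 compares limiting powers. All proofs are in the Appendix.

\section{Asymptotically normal property}

We work under the following assumptions:
\begin{enumerate}[(1)]
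\item the samples are normal as above, and $\Sigma_1,\Sigma_2$ are arbitrary positive definite matrices;
\item $N\to\infty$, and $n_2/n_1$ stays bounded away from $0$ and $\infty$;
\item $(N-p)_+/\sqrt N\to s\in[0,\infty)$.
\end{enumerate}
Assumption (3) holds with $s=0$ whenever $p\ge N$. Fix distinct positive numbers $x_1,\dots,x_L$ and put $u_a=1/x_a$. Let $\cK=\{k_1,\dots,k_L\}$, where $k_a\le p$ and $(N-k_a)/\sqrt N\to x_a$. Denote by $D_{kl}$ the upper left $k\times l$ block of $D$, and define
\[
\widehat Z_{ab}=N^{-1/2}Z_{k_ak_b}-(u_a\wedge u_b),\qquad
T_0=\max_{k,l\in\cK}\max\{N^{-2/5}|\zeta_k|,\ N^{-3/5}|Z_{kl}|\}.
\]

\begin{thm}\label{th1}
Suppose that assumptions (1)--(3) hold, and consider the condition
\begin{equation}\label{mod}
|\tr D_{kk}|\le2N^{2/5}\quad\text{and}\quad\|D_{kk}\|_F^2\le2N^{3/5}\qquad\text{for all }k\in\cK .
\end{equation}
(i) If \eqref{mod} holds for every $N$, the variables $\widehat Z_{ab}-N^{-1/2}\|D_{k_ak_b}\|_F^2$ converge jointly in distribution to centered normal variables $\mathcal W_{ab}$ with
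\[
\E\,\mathcal W_{ab}\mathcal W_{a'b'}=2(u_a\wedge u_{a'})(u_b\wedge u_{b'})+2(u_a\wedge u_{b'})(u_b\wedge u_{a'}).
\]
(ii) If \eqref{mod} fails for every $N$, then $\PP(T_0>1)\to1$. Under $H_0$, $\PP(T_0>1)\to0$.
\end{thm}

In words, the nested statistics estimate the partial sums of the $D_{ij}^2$, the error is a symmetrized Brownian sheet, and $T_0$ detects all alternatives outside the range of this approximation.

\begin{rmk}
Multiplying $X$ on the left by an invertible lower triangular matrix changes no $Q_k$. The null distribution of all our statistics is therefore exactly free of the common covariance matrix.
\end{rmk}

\begin{rmk}
If the means are unknown, all results hold with $n_l-1$ in place of $n_l$. Helmert's transformation splits each sample into $n_l-1$ centered observations and an independent sample mean. A normal prior on the population mean, with variance tending to infinity, makes the sample mean uninformative.
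\end{rmk}

\section{Asymptotically maximin property}

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. The maximin power over a set $\Theta$ of pairs $(\Sigma_1,\Sigma_2)$ is
\[
\beta(\Theta)=\sup_\psi\ \inf_{\Theta}\ \E\psi ,
\]
where $\psi$ ranges over all tests that have level $\alpha$ for the whole null hypothesis in \eqref{hypo}. Fix $r>0$ and a constant $\theta$ with $0<\theta\le\min(\tau,\tau^{-1})$. With $\|\cdot\|$ the operator norm, put
\[
\Theta_N=\big\{(\Sigma_1,\Sigma_2):\ \|D\|\le\theta,\ \ \tr D^2\ge\theta^2\big(2(p-N)_++r\sqrt N\big)\big\}.
\]
When $n_1=n_2$ and $\theta=1$, the condition $\|D\|\le\theta$ holds automatically, so $\Theta_N$ is defined by the distance alone.

\begin{thm}\label{th2}
Under assumptions (1)--(3), if $(2N-p)/\sqrt N\to\infty$, then
\[
\beta(\Theta_N)\to\Phi\Big(\frac{\theta^2}{2}\sqrt{V(s,r)}-z_\alpha\Big),\qquad
V(s,r)=r^2s^2+\frac s3(r-s)_+^3+\frac1{48}(r-2s)_+^4 .
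\]
\end{thm}

The test that attains this limit is explicit. Let $\lambda=\frac14\partial V/\partial r$ and $\bar x=(r+s)/2$. For $x,y\ge s$, define
\begin{equation}\label{weight}
\phi(x)=\lambda-\int_{x\wedge\bar x}^{\bar x}2t\{s+(r/2-t)_+\}\,dt,\qquad F(x,y)=(\phi(x)+\phi(y))_+ .
\end{equation}
For a mesh $h>0$, take $x_a=s+ah$ and $k_a=\lfloor N-x_a\sqrt N\rfloor$, $a=1,\dots,L$, where $x_L\ge\bar x$. Let $u_{L+1}=0$, and let $\widehat Z_{ab}=0$ if $a$ or $b$ equals $L+1$. Put
\begin{align*}
T&=\sum_{a,b\le L}F(x_a,x_b)\big(\widehat Z_{ab}-\widehat Z_{a+1,b}-\widehat Z_{a,b+1}+\widehat Z_{a+1,b+1}\big),\\
V_h&=\sum_{a,b\le L}F(x_a,x_b)^2(u_a-u_{a+1})(u_b-u_{b+1}).
\end{align*}
The \emph{nested test} rejects if $T>2z_\alpha\sqrt{V_h}$ or $T_0>1$. Its size tends to $\alpha$, and its smallest power on $\Theta_N$ tends to the limit in Theorem \ref{th2} as $N\to\infty$ and then $h\to0$.

\begin{rmk}\label{pillai}
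Let $s>0$ and $\cK=\{p\}$. The invariant test that rejects if $\widehat Z_{11}>2z_\alpha/s$ or $T_0>1$ uses only the two statistics of \cite{ZHB20}, and we call it Pillai's test. By Theorem \ref{th1}, its smallest power on $\Theta_N$ tends to $\Phi(\theta^2rs/2-z_\alpha)$. It is therefore asymptotically maximin if and only if $r\le s$, that is, if and only if the squared distance to be detected is asymptotically at most $\theta^2(N-p)$.
\end{rmk}

The next theorem treats one spectrum at a time and puts no upper bound on $p$. Let $\Theta(D)$ be the set of all pairs that give the same eigenvalues as $D$. Let $\rho_j(D)$ be the sum of the squared eigenvalues of $D$ after deleting the $j$ largest positive ones and the $j$ most negative ones (all of them, if there are fewer).

\begin{thm}\label{th3}
Let $p\ge N$, and suppose that assumption (1) holds.

(i) If $\rho_{p-N}(D)=0$, then $\beta(\Theta(D))=\alpha$. This holds for all $n_1$ and $n_2$.

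(ii) If assumption (2) holds and $\rho_{p-N}(D)/\sqrt N\to\infty$, then $\beta(\Theta(D))\to1$. One test achieves this for all such $D$.
\end{thm}

\begin{cor}\label{cor}
Let $p\ge N$, and suppose that assumptions (1) and (2) hold.

(a) Let $p/N\to y\in(1,\infty)$, and let the spectral distribution of $\Sigma_2^{-1}\Sigma_1$ converge to a law $\mathsf H$ with no atom at $1$. Put $\mathsf h=\max\{\mathsf H[0,1),\mathsf H(1,\infty)\}$. Then $\beta(\Theta(D))\to1$ if $\mathsf h>1-1/y$, and $\beta(\Theta(D))=\alpha$ for large $N$ if $\mathsf h<1-1/y$.

(b) Let $(2N-p)/\sqrt N\to\infty$ and $r_N\ge0$, and suppose that
\[
\Theta=\big\{\tr D^2\ge(n_1/n_2+n_2/n_1)(p-N)+r_N\sqrt N\big\}
\]
is nonempty. Then $\beta(\Theta)\to1$ if and only if $r_N\to\infty$, and $\beta(\Theta)\to\alpha$ if $r_N\to0$.

(c) If $n_1=n_2$ and $p\ge2N$, every nonempty set $\{\tr D^2\ge\rho\}$ has maximin power $\alpha$.
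\end{cor}

\begin{rmk}
The least favorable pairs in our proofs are ill-conditioned, so these results do not conflict with tests that work for $p\gg N$ under conditions on $\Sigma_1$ and $\Sigma_2$. They give the cost of dropping such conditions. The impossibility statements carry over to any model that contains the normal one, but attainability is proved only for normal data. For $n_1\ne n_2$ without a bound on $\|D\|$, Corollary \ref{cor}(b) gives the location and width of the transition but not the exact power curve.
\end{rmk}

\section{Numerical comparison}

Table \ref{tab} evaluates the limits in Theorem \ref{th2} and Remark \ref{pillai}. The entries come from these formulas, not from simulation. Nesting can more than double the guaranteed power even where the Beta matrix is still available.

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{lccccccccccc}\hline
&\multicolumn{3}{c}{$s=1$}&&\multicolumn{3}{c}{$s=0.5$}&&\multicolumn{3}{c}{$p\ge N$}\\ \cline{2-4}\cline{6-8}\cline{10-12}
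$r$&2&4&6&&2&4&6&&2&4&6\\ \hline
Pillai's test&0.26&0.64&0.91&&0.13&0.26&0.44&&0.05&0.05&0.05\\
Nested test (maximin)&0.27&0.81&1.00&&0.15&0.56&0.97&&0.09&0.31&0.83\\ \hline
\end{tabular}
\caption{Limiting smallest power on $\Theta_N$ for $n_1=n_2$, $\theta=1$ and $\alpha=0.05$. For $p\ge N$, the first row refers to any invariant test of size $\alpha$.}\label{tab}
\end{table}

\section{Appendix}

The letters $C$ and $c$ denote positive constants that do not depend on $N$, $\Sigma_1$ or $\Sigma_2$. We freely use Gaussian concentration and the bound $\|g^\top Ag-\tr A\Omega\|_{L^j}\le C_j\|\Omega\|\|A\|_F$ for $g\sim\cN(0,\Omega)$. We begin with three known facts.

\begin{lem}[Gordon \cite{Gordon}]\label{gordon}
Let $\mathcal X_{vu}$ and $\mathcal Y_{vu}$ be continuous centered Gaussian processes on a product of compact sets. If $\E\mathcal X_{vu}\mathcal X_{v'u'}\ge\E\mathcal Y_{vu}\mathcal Y_{v'u'}$ always, with equality when $v=v'$, then $\E\min_v\max_u\mathcal X_{vu}\ge\E\min_v\max_u\mathcal Y_{vu}$.
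\end{lem}

\begin{lem}[Meckes \cite{Meckes08,Meckes19}]\label{haar}
Let $\Gamma$ be Haar distributed on $O(d)$, $d\ge3$.
(a) The law of $\tr A\Gamma$ is within $C/d$ of $\cN(0,\|A\|_F^2/d)$ in total variation.
(b) $\E\exp(\tr A\Gamma)\le C\exp(C\|A\|_F^2/d)$.
(c) For symmetric $A$ and $B$, $\Var\tr(A\Gamma B\Gamma^\top)\le C\|A\|^2\|B\|^2$.
\end{lem}

Part (a) is from \cite{Meckes08}. Parts (b) and (c) are instances of the concentration of Lipschitz functions on the two components of $O(d)$ \cite[Chapter 5]{Meckes19}.

\begin{lem}\label{free}
Let $O$ be Haar distributed on $O(N)$, let $P$ be a projection of rank $m\asymp\sqrt N$, and put $\tilde J=POJO^\top P$. Then $\PP(\|\tilde J\|\le CN^{-1/4})\to1$. For nonrandom symmetric $A_i=PA_iP$ of bounded norm,
\[
\tr\prod_{i=1}^4(\tilde JA_i)=N^{-2}\{\tr(A_1A_3)\tr A_2\tr A_4+\tr(A_2A_4)\tr A_1\tr A_3\}+o_P(N^{-1/2}).
\]
\end{lem}

\begin{prf}{}
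On the range of $P$, $\tilde J$ has the law of $(G^\top G)^{-1/2}G^\top JG(G^\top G)^{-1/2}$, where $G$ is an $N\times m$ standard normal matrix with row blocks $G_1,G_2$. We have $\|G^\top G/N-I\|\to0$ in probability and
\[
G^\top JG=\sqrt{Nm}\,(\sqrt{c_2}\,W_1-\sqrt{c_1}\,W_2),\qquad W_l=(G_l^\top G_l-n_lI)/\sqrt{n_lm}.
\]
The $W_l$ are independent and orthogonally invariant, have norm at most $3$ with probability tending to one, and have standard semicircular limits \cite{BaiYin}. By asymptotic freeness \cite{CS}, along subsequences $\sqrt{N/m}\,\tilde J$ converges to a standard semicircular element free from the $A_i$. The two terms in the statement are the two noncrossing pairings.
\end{prf}

\subsection{Proof of Theorem \ref{th1}}

By triangular invariance we may take $\bar\Sigma=I$. Column $a$ of $X$ is then $\cN(0,I+J_aD)$, where $J_a$ is the $a$th diagonal entry of $J$. Note that $J_a^2=1+\gamma J_a$ and $\tr J=0$. Put $\bar n=N^4$, and append independent columns $\cN(0,I+J_aD)$, $N<a\le\bar n$. We choose their labels $J_a\in\{\tau,-\tau^{-1}\}$ so that the sums $\sum_{N<a\le n}J_a$ stay bounded. From now on, $X$ and $J$ denote the enlarged matrices.

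We now remove observations. Start from $\mathcal H_{\bar n}=\mathbb R^{\bar n}$. At time $n=\bar n,\dots,N+1$, put $\eta=J_n$ and let $\Omega$ be the restriction of $I+\eta J$ to $\mathcal H_n$. Draw $g\sim\cN(0,\Omega)$ and set $\mathcal H_{n-1}=\mathcal H_n\cap g^\perp$. The matrix $I+\eta J$ is a positive multiple of the projection onto the $\eta$-eigenspace of $J$, so $g$ is an eigenvector of $J$. Hence $\mathcal H_n$ is $J$-invariant and independent of $X$. In an eigenbasis of $J$, the restriction of $X$ to $\mathcal H_n$ has the law of the first $n$ columns.

At time $n$, let $Q_k$ be the projection onto $\mathcal H_n\cap\ker X_k$, which has rank $m_k=n-k$, and put
\[
t_k=\tr JQ_k,\quad q_{kl}=\tr JQ_kJQ_l,\quad \zeta_k=\frac{nt_k}{m_k},\quad Z_{kl}=\frac{n^2q_{kl}}{m_km_l}-n .
\]
At time $N$, $\zeta_k$ and $Z_{kl}$ have the joint law of the statistics in the theorem. One step replaces $Q_k$ by $Q_k-v_kv_k^\top$, where $v_k=Q_kg/|Q_kg|$. We write $\Delta$ for the change from time $n$ to time $n-1$, and $\E_n$, $\Var_n$ for moments given the history up to time $n$.

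With $k_*=\min\cK$, define
\[
M=Q_{k_*}JQ_{k_*},\quad\epsilon=\|M\|,\quad m=m_{k_*},\quad b=\frac{m^2}n,\quad
\Xi_n=\max_{k,l\in\cK}\max\Big\{\frac{|\zeta_k|}{N^{2/5}},\frac{|Z_{kl}|}{N^{4/5}}\Big\}.
\]
Then $m_k\asymp m$ and $c\le b\le m$. The norm $\epsilon$ is bounded and cannot increase in a step. Between two of the projections, $J$ may be replaced by $M$ and $\Omega$ by $I+\eta M$. On $\{\Xi_n\le4\}$ we have
\begin{equation}\label{good}
q_{kl}\asymp b,\qquad|t_k|\le C\bar t\le Cb\ \ \text{with }\bar t=N^{2/5}m/n,\qquad\epsilon^2\ge cb/m\ge c/m .
\end{equation}

\begin{prf}{ of the limit part}
We evaluate the statistics at time $\bar n$. Let $K=\max\cK$. The matrices $X_KX_K^\top/\bar n-I$ and $X_KJX_K^\top/\bar n-D_{KK}$ have Frobenius norm $O_P(1/N)$. With $\bar Q_k=I-Q_k$, it follows that $\tr J\bar Q_k=\tr D_{kk}+o_P(1)$ and $\tr J\bar Q_kJ\bar Q_l=\|D_{kl}\|_F^2+o_P(1)$. Using $J^2=I+\gamma J$ and $\tr J=O(1)$, we obtain
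\begin{equation}\label{start}
\zeta_k(\bar n)=-\tr D_{kk}+O_P(1),\qquad Z_{kl}(\bar n)=\|D_{kl}\|_F^2-\gamma(\tr D_{kk}+\tr D_{ll})+O_P(1).
\end{equation}
\end{prf}

\begin{lem}\label{step}
Let $\delta_n=\epsilon n/m^2+N^{2/5}/m$. On $\{\Xi_n\le4\}$, for $k\le l$ in $\cK$,
\begin{align*}
\E_n\Delta\zeta_k&=\eta R_k+O(N^{1/5}/m),&\Var_n\Delta\zeta_k&\le Cn/m^2,\\
\E_n\Delta Z_{kl}&=\eta R_{kl}+n/m_k^2+Z_{kl}^2/n^2+O(\delta_n),&\Var_n\Delta Z_{kl}&\le C\epsilon^2n^3/m^4 .
\end{align*}
Here $R_k$ and $R_{kl}$ are functions of $n$ and the projections, and
\[
|R_k|\le C,\qquad\E_n|\Delta R_k|\le C/m,\qquad|R_{kl}|\le Cn/m,\qquad\E_n|\Delta R_{kl}|\le C\delta_n .
\]
Moreover, $\PP(\Xi_n>3\text{ and }\Xi_{n-1}\le2\text{ for some }n)\to0$.
\end{lem}

\begin{prf}{}
All $L^j$ norms in this proof are conditional. With $A_{kl}=Q_kMQ_lMQ_k$,
\begin{equation}\label{incr}
\Delta t_k=-v_k^\top Mv_k,\qquad\Delta q_{kl}=-v_k^\top A_{kl}v_k-v_l^\top A_{lk}v_l+(v_k^\top Mv_l)^2 .
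\end{equation}

\emph{Crude bounds.} Assume at first only that $q_{kl}\le Cb$ and $|t_k|\le C(1+\bar t)$ for all $k,l$. The matrix $\Omega_k=Q_k\Omega Q_k$ has bounded norm and trace $d_k=m_k+\eta t_k\sim m_k$, so at least $cm$ of its eigenvalues exceed $c$. Hence $\chi_k=d_k/|Q_kg|^2$ has bounded moments of each fixed order $j$, and
\begin{equation}\label{chi}
\chi_k-1=-(|Q_kg|^2/d_k-1)+O_{L^j}(1/m)=O_{L^j}(m^{-1/2}).
\end{equation}
It follows that $|Mv_k|^2$ and $v_k^\top Mv_k$ are $O_{L^j}(b/m)$. By \eqref{incr},
\begin{equation}\label{crude}
\|\Delta\zeta_k\|_{L^j}\le C_j,\qquad\|\Delta Z_{kl}\|_{L^j}\le C_jn/m\le C_j\sqrt N .
\end{equation}
The increments \eqref{incr} are bounded, so $\Xi_{n-1}\le2$ is possible only if the present assumption holds at time $n$. By \eqref{crude} with $j=20$, the event $\{\Xi_n>3,\Xi_{n-1}\le2\}$ has probability $O(N^{-6})$. Summing over $n\le N^4$ proves the last assertion. From now on let $\Xi_n\le4$.

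\emph{The first two terms of $\Delta q_{kl}$, and $\Delta t_k$.} For symmetric $A=Q_kAQ_k$, put $A^\circ=A-d_k^{-1}\tr(A\Omega)Q_k$. Then
\begin{equation}\label{ratio}
v_k^\top Av_k=d_k^{-1}\tr(A\Omega)+d_k^{-1}\chi_k\,g^\top A^\circ g .
\end{equation}
Passing from $A$ to $A^\circ$ increases the Frobenius and trace norms by at most a constant factor. By \eqref{chi} and $\tr A^\circ\Omega_k=0$, the last term of \eqref{ratio} has mean
\[
-2\eta\,d_k^{-2}\tr(A^\circ\Omega_kM)+O(\|A\|_F/m^2).
\]
For $A=Q_kMQ_k$ this mean is $O(b/m^2)=O(1/n)$. For $A=A_{kl}$ it is $O(\epsilon/n)$, because $A_{kl}$ has trace norm $q_{kl}$ and Frobenius norm at most $C\epsilon\sqrt b$. Also $\tr A_{kl}\Omega=q_{kl}+\eta w_{kl}$, where $w_{kl}=\tr A_{kl}M=O(\epsilon b)$.

\emph{The third term.} Since $Q_l\le Q_k$,
\[
(v_k^\top Mv_l)^2=\frac{\chi_k\chi_l}{d_kd_l}(t_l+\eta q_{kl}+U)^2,
\]
where $U$ is the centered version of $g^\top Q_kMQ_lg$. It satisfies $\E_nU^2=q_{kl}+q_{ll}+O(\epsilon b)$ and $\|U\|_{L^j}\le C_j\sqrt b$. By \eqref{chi}, $\E_n\chi_k\chi_l=1+O(1/m)$. Dropping $\chi_k\chi_l$ therefore changes the mean of the numerator by $O(b^2/m+b^{3/2}m^{-1/2}+bm^{-1/2})$, which is $O(\epsilon b)$ by \eqref{good}. The fluctuation of the numerator is $O_{L^4}(b^{3/2})$.

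Collecting these estimates gives
\begin{align}
\E_n\Delta t_k&=-\frac{t_k+\eta q_{kk}}{m_k}+\frac{\eta^2q_{kk}t_k}{m_k^2}+O\Big(\frac1n\Big),\notag\\
\E_n\Delta q_{kl}&=-\frac{q_{kl}+\eta w_{kl}}{m_k}-\frac{q_{kl}+\eta w_{lk}}{m_l}+\frac{\eta^2q_{kl}^2+q_{kl}+q_{ll}}{m_km_l}+O\Big(\frac{\epsilon+\bar t}n\Big),\notag\\
\Delta q_{kl}-\E_n\Delta q_{kl}&=-\frac{g^\top A_{kl}^\circ g}{d_k}-\frac{g^\top A_{lk}^\circ g}{d_l}+O_{L^4}\Big(\frac{\epsilon^2\sqrt b}m\Big)=O_{L^4}\Big(\frac{\epsilon\sqrt b}m\Big).\label{noise}
\end{align}
The variance bounds follow from \eqref{ratio} and \eqref{noise}. For the means, substitute $nq_{kl}/(m_km_l)=1+Z_{kl}/n$:
\begin{align*}
\E_n\Delta\zeta_k&=-\frac{\zeta_k}n+\Big(1+\frac{Z_{kk}}n\Big)\Big(\frac{\eta^2\zeta_k}n-\eta\Big)+O\Big(\frac1m\Big),\\
\E_n\Delta Z_{kl}&=-1-\frac{2Z_{kl}}n+\eta^2\Big(1+\frac{Z_{kl}}n\Big)^2+\frac n{m_k^2}-\frac{\eta n^2}{m_km_l}\Big(\frac{w_{kl}}{m_k}+\frac{w_{lk}}{m_l}\Big)+O(\delta_n).
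\end{align*}
Since $\eta^2=1+\gamma\eta$, these are the stated formulas, with
\[
R_k=\Big(1+\frac{Z_{kk}}n\Big)\Big(\frac{\gamma\zeta_k}n-1\Big),\qquad
R_{kl}=\gamma\Big(1+\frac{Z_{kl}}n\Big)^2-\frac{n^2}{m_km_l}\Big(\frac{w_{kl}}{m_k}+\frac{w_{lk}}{m_l}\Big).
\]
Expanding the rank-one updates in $w_{kl}$ gives $|\Delta w_{kl}|\le C\epsilon(|Mv_k|^2+|Mv_l|^2)$, whose mean is $O(\epsilon b/m)$. Together with \eqref{crude}, this yields the bounds on $R_k$ and $R_{kl}$.
\end{prf}

\begin{prf}{ of the localization part}
The labels $\eta=J_n$ have bounded partial sums. By summation by parts, a sum of terms $\eta R$ over any time interval is at most $C$ times the initial value of $|R|$ plus $C\sum|\Delta R|$. Also, summing over $N<n\le\bar n$,
\[
\sum1/m=O(\log N),\qquad\sum n/m^2=O(\sqrt N),\qquad\sum n^3/m^4=O(N^{3/2}).
\]
Let $n_*$ be the first time in the run at which $\Xi_n\le3$, if there is one. Apply Lemma \ref{step} and Doob's inequality from $n_*$ up to and including the first step at which $\Xi$ exceeds $4$. Uniformly over this period, each $\zeta_k$ moves by $O_P(N^{1/4})$ and each $Z_{kl}$ by $O_P(N^{3/4})$. Hence $\Xi$ moves by $o_P(1)$. With probability tending to one, it never exceeds $4$ after $n_*$.

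Put $\xi_N=\max_{k\in\cK}\max\{N^{-2/5}|\tr D_{kk}|,N^{-4/5}\|D_{kk}\|_F^2\}$. By \eqref{start}, $\Xi_{\bar n}=(1+o(1))\xi_N+o_P(1)$. Suppose that $\xi_N\ge5/2$. By the last assertion of Lemma \ref{step}, with probability tending to one either $n_*$ does not exist or $\Xi_{n_*}>2$. Thus $\PP(\Xi_N>1)\to1$, and so $\PP(T_0>1)\to1$.

Passing to subsequences, we may assume from now on that $\xi_N\le5/2$. Then, with probability tending to one, $n_*=\bar n$ and $\Xi_n\le4$ for all $n$, and
\begin{equation}\label{zeta}
\zeta_k(N)=-\tr D_{kk}+O_P(N^{1/4}).
\end{equation}
\end{prf}

\begin{lem}\label{norm}
If $\xi_N\le5/2$, then $\E[\epsilon^4;\ \Xi_n\le4]\le C(m/n)^2$ at every time $n$.
\end{lem}

\begin{prf}{}
Let $k=k_*$, write $D$ for $D_{kk}$, and put $(j_1,j_2)=(\tau,-\tau^{-1})$. We may work with the first $n$ columns, of which $c_ln+O(1)$ have label $j_l$. They form the matrices $(I+j_lD)^{1/2}G_l$, with $G_l$ standard normal.

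Let $\mu\in[j_2,j_1]$ satisfy $\mu^2\ge C_1m/n$, where $C_1$ is large. The unit vectors $v=(v_1,v_2)$ with $v^\top Jv=\mu$ are those with $|v_l|^2=a_l^2:=c_l(1+j_l\mu)$. For such $v$ and unit $u\in\mathbb R^k$, put $u_l=(I+j_lD)^{1/2}u$ and
\[
\mathcal X_{vu}=\sum_l(u_l^\top G_lv_l+a_l|u_l|\,e_l),\qquad\mathcal Y_{vu}=\sum_l(a_lu_l^\top g_l+|u_l|\,h_l^\top v_l),
\]
where the scalars $e_l$ and the vectors $g_l,h_l$ are independent and standard normal. The difference of the covariances is $\sum_l(|u_l||u_l'|-u_l^\top u_l')(a_l^2-v_l^\top v_l')$, so Lemma \ref{gordon} applies.

In $\mathcal Y$ choose $u=z/|z|$, where $z=\sum_la_l(I+j_lD)^{1/2}g_l\sim\cN(0,I+\mu D)$, and put $\nu=u^\top Du$. Since $\E|z|\ge\sqrt k-C$,
\[
\E\min_v|X_kv|\ge\sqrt k-\sqrt n\,\E\sum_lc_l\sqrt{(1+j_l\mu)(1+j_l\nu)}-C .
\]
The sum is the Hellinger affinity of two probability vectors and is at most $1-c(\mu-\nu)^2$. Moreover,
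\[
\E|\nu|\le C\big(|\tr D|+|\mu|\,\|D\|_F^2+\|D\|_F\big)/N\le|\mu|/2 .
\]
Therefore $\E\min_v|X_kv|\ge c\mu^2\sqrt n-m/\sqrt n-C\ge c'\mu^2\sqrt n$. The minimum is a $C$-Lipschitz function of $(G_1,G_2)$, so it vanishes with probability at most $e^{-c\mu^4n}$.

On $\{\Xi_n\le4\}$, the average eigenvalue $t_k/m$ of $M$ is smaller than $|\mu|$ in modulus. If $\epsilon>|\mu|$, then by continuity $\ker X_k$ contains a unit vector with $v^\top Jv=\mu$ or $-\mu$. Thus $\PP(\epsilon>x,\Xi_n\le4)\le2e^{-cx^4n}$ for $x^2\ge C_1m/n$. Integrate and use $1/n\le C(m/n)^2$.
\end{prf}

\begin{prf}{ of the mean part}
Let $\mathcal M_{kl}$ be the martingale with increments $(\Delta Z_{kl}-\E_n\Delta Z_{kl})\mathbf 1\{\Xi_n\le4\}$. By Lemmas \ref{step} and \ref{norm}, the increment at time $n$ has variance at most $Cn^2/m^3$. Hence $\sup_n|\mathcal M_{kl}(n)|=O_P(\sqrt N)$. Lemma \ref{norm} also gives $\sum\delta_n=O_P(N^{2/5}\log N)$. By summation by parts and $R_{kl}(\bar n)=O_P(1)$, the partial sums of $\eta R_{kl}$ obey the same bound. Finally,
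\[
\sum\frac n{m_k^2}=\frac N{N-k}+O(\log N),\qquad\sum\frac{Z_{kl}^2}{n^2}\le4N^{-1/5}\sup_n|Z_{kl}| .
\]
With \eqref{start}, these estimates first give $\sup_n|Z_{kl}|\le2\|D_{kl}\|_F^2+O_P(\sqrt N)$, and then, for $k\le l$,
\begin{equation}\label{expand}
Z_{kl}(N)=\{1+O_P(N^{-1/5})\}\|D_{kl}\|_F^2+\frac N{N-k}+\mathcal M_{kl}(N)+o_P(\sqrt N).
\end{equation}
Part (ii) follows from \eqref{zeta} and \eqref{expand}. For part (i), it remains to find the limit of $\mathcal M_{kl}(N)/\sqrt N$.
\end{prf}

\begin{prf}{ of the variance part}
Let $n_R=N+\lfloor R\sqrt N\rfloor$. The steps $n>n_R$ contribute at most $C/R^2+o(1)$ to the variance of $\mathcal M_{kl}/\sqrt N$, so we may fix $R$ and let it tend to infinity at the end. For $n\le n_R$ we have $m\asymp\sqrt N$. By Lemma \ref{norm} at time $n_R$ and monotonicity, $\sup_{n\le n_R}\epsilon=O_P(N^{-1/4})$. We may therefore estimate each step on the event $\{\Xi_n\le4,\ \epsilon\le C_2N^{-1/4}\}$, with $C_2$ arbitrarily large.

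We first need a law of large numbers for
\[
W=\tr(Q_kMQ_lMQ_{k'}MQ_{l'}M),\qquad\omega=\frac{N^2W}{m_km_lm_{k'}m_{l'}} .
\]
If $B$ is a product of projections and $j$ factors $M$, then \eqref{chi} gives
\[
v_k^\top Bv_l=(m_km_l)^{-1/2}\tr(Q_kBQ_l)+o_{L^4}(N^{-j/4}).
\]
In particular, $v_k^\top Mv_l=o_{L^4}(N^{-1/4})$ by \eqref{good}. Expand $\Delta W$ according to which projections are replaced by $-vv^\top$. Terms in which two neighboring projections are replaced are $o_{L^1}(1/N)$. Replacing $Q_k$ alone gives $-W/m_k+o_{L^1}(1/N)$. Since $q_{kl}\sim m_km_l/N$, replacing exactly $Q_k$ and $Q_{k'}$ gives
\[
\frac{(m_k\wedge m_{k'})^2m_lm_{l'}}{N^2m_km_{k'}}+o_{L^1}(1/N).
\]
The other terms are symmetric to these, and $W=O(N^{-1/2})$. Therefore
\[
\Delta\omega=(m_k\vee m_{k'})^{-2}+(m_l\vee m_{l'})^{-2}+o_{L^1}(1/N).
\]
Sum this relation from a time $n_{R'}$, $R'>R$. By Lemma \ref{norm}, $\E[|\omega|;\Xi\le4]\le C/(R'\sqrt N)$ at that time. Letting $R'\to\infty$, we obtain, uniformly in $n\le n_R$,
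\[
\omega=(m_k\vee m_{k'})^{-1}+(m_l\vee m_{l'})^{-1}+o_P(N^{-1/2}).
\]

Now $\tr A_{kl}A_{k'l'}$ is the trace $W$ with both $k$ and $k'$ replaced by $k\vee k'$. Also $A_{kl}^\circ=A_{kl}-(1+o(1))(m_l/N)Q_k$. Hence
\[
\E_n(g^\top A_{kl}^\circ g)(g^\top A_{k'l'}^\circ g)=2\tr(A_{kl}^\circ\Omega A_{k'l'}^\circ\Omega)=\frac{2(m_k\wedge m_{k'})^2(m_l\wedge m_{l'})}{N^2}+o_P(N^{-1/2}).
\]
Put $\Upsilon(x,y)=x^{-2}y^{-1}+x^{-1}y^{-2}$. By \eqref{noise}, the conditional covariance of the increments of $\mathcal M_{kl}/\sqrt N$ and $\mathcal M_{k'l'}/\sqrt N$ is, uniformly in $n\le n_R$,
\[
2N\{\Upsilon(m_k\vee m_{k'},m_l\vee m_{l'})+\Upsilon(m_k\vee m_{l'},m_l\vee m_{k'})\}+o_P(N^{-1/2}).
\]
Since $\int_0^\infty\Upsilon(x+t,y+t)\,dt=1/(xy)$, the sum over $n\le n_R$ tends to the covariance in the theorem as $N\to\infty$ and then $R\to\infty$. By \eqref{noise} again, the conditional fourth moments of these increments sum to $O_P(N^{-1/2})$. The martingale central limit theorem and \eqref{expand} complete the proof of Theorem \ref{th1}.
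\end{prf}

\subsection{Proof of Theorem \ref{th2}}

Write $V=V(s,r)$ and $\sigma=\theta^2\sqrt V/2$. The next lemma links the weight $F$ of the test to the profile $f$ of the least favorable alternatives.

\begin{lem}\label{var}
Let $f(x,y)=F(x,y)/(xy)^2$ and $\varrho(x)=\int_s^\infty f(x,y)\,dy$. Then, with all integrals over $(s,\infty)$,
\[
\varrho\le1,\qquad\int\varrho=r,\qquad\iint f^2x^2y^2\,dx\,dy=2\lambda r-2\int(\lambda-\phi)=V .
\]
\end{lem}

\begin{prf}{}
We have $\lambda=rs^2/2+s(r-s)_+^2/4+(r-2s)_+^3/48$. If $r\le s$, then $\phi\equiv\lambda$ and $\varrho(x)=rs/x^2$, and the claims are immediate.

Let $r>s$. Put $\iota(x)=\int F(x,y)y^{-2}dy$ and $y(x)=\inf\{y>s:F(x,y)>0\}$, so that $\iota'(x)=\phi'(x)/y(x)$ on $(s,\bar x)$. If $r\le2s$, then $\phi(s)=s^2(2s-r)/2\ge0$. Hence $y(x)=s$, and integration by parts gives
\[
\iota(s)=2\phi(s)/s+\int_s^{\bar x}\phi'(y)y^{-1}dy=s^2 .
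\]
If $r>2s$, then $\phi'$ is symmetric about the midpoint of $[s,r/2]$, and \eqref{weight} shows that $\phi$ vanishes at this midpoint. Thus $\phi(s+r/2-x)=-\phi(x)$ on that interval. Hence $y(x)=s+(r/2-x)_+$ and $\iota(s)=\int_{r/2}^{\bar x}\phi'(y)y^{-1}dy=s^2$.

In both cases $\iota'(x)=2x$ on $(s,\bar x)$, and $\iota$ is constant beyond $\bar x$. So $\varrho(x)=\min(1,\bar x^2/x^2)$ and $\int\varrho=2\bar x-s=r$. Since $\varrho=1$ wherever $\phi<\lambda$,
\[
\iint fF=2\int\phi\varrho=2\lambda r-2\int(\lambda-\phi).
\]
This equals $V$, because
\[
\int(\lambda-\phi)=\int_s^{\bar x}(x-s)\phi'(x)\,dx=\frac{s^2(r-s)^2}4+\frac{s(r-s)^3}{12}+\frac{s(r-2s)_+^3}{24}+\frac{(r-2s)_+^4}{96}.
\]
\end{prf}

\begin{prf}{ of the attainability part}
Take any sequence of pairs in $\Theta_N$. By Theorem \ref{th1}(ii), we may assume \eqref{mod}. Put $k_{L+1}=0$, and let $x_{(i)}=x_a$ for $k_{a+1}<i\le k_a$. By Theorem \ref{th1}(i), $T-\mu_N$ converges in law to $\cN(0,4V_h)$, where
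\[
\mu_N=N^{-1/2}\sum_{i,j\le k_1}F(x_{(i)},x_{(j)})D_{ij}^2 .
\]
Here $D_{ij}$ denotes an entry of $D$. The row sums $\varrho_i=\sum_{j\le k_1}D_{ij}^2$ are at most $\theta^2$, and
\[
\sum_{i\le k_1}\varrho_i\ge\tr D^2-2\theta^2(p-k_1)\ge\theta^2(r-2h-o(1))\sqrt N .
\]
Using $F(x,y)\ge\phi(x)+\phi(y)$, the monotonicity of $\phi$ and Lemma \ref{var}, we get
\[
\mu_N\ge\frac{2\lambda}{\sqrt N}\sum_{i\le k_1}\varrho_i-\frac{2\theta^2}{\sqrt N}\sum_{i\le k_1}(\lambda-\phi(x_{(i)}))\ge\theta^2(V-4\lambda h)-o(1).
\]
The number $V_h$ is a lower sum for $\iint F^2(xy)^{-2}=V$, and $V_h\to V$ as $h\to0$ by dominated convergence. The size of the test is free of the common matrix and tends to $\alpha$, so multiplying the test by a factor $1-o(1)$ gives level $\alpha$. Hence $\liminf\beta(\Theta_N)\ge\Phi(\sigma-z_\alpha)$.
\end{prf}

For the converse, we first remove the nuisance parameter. Split the rows of $X$ into consecutive blocks $B_0,B_1,\dots$. Let $P_\ell$ be the projection onto the orthogonal complement of the rows preceding $B_\ell$, and put $Y_\ell=X_{B_\ell}P_\ell$ and $Y=(Y_0,Y_1,\dots)$. If $p>N$, we let the rows after the $N$th form the last block, whose $Y_\ell$ is then zero.

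\begin{lem}\label{reduce}
Let $\Theta$ be defined by a condition on the eigenvalues of $D$, and let $\pi$ be a prior on matrices $D$ satisfying it. Let $\PP_0$ and $\PP_\pi$ be the laws of $Y$ when $\bar\Sigma=I$ and, respectively, $D=0$ or $D\sim\pi$. Then $\beta(\Theta)$ is at most the power of the best level-$\alpha$ test of $\PP_0$ against $\PP_\pi$.
\end{lem}

\begin{prf}{}
This is a direct form of the Hunt--Stein argument. Let the matrices $\mathsf A_\ell$ have independent $\cN(0,\varsigma_\ell^2)$ entries, and define recursively $\tilde X_{B_\ell}=X_{B_\ell}+\mathsf A_\ell\tilde X_{<\ell}$, where $\tilde X_{<\ell}$ collects the earlier blocks. Given the $\mathsf A_\ell$, $\tilde X$ is $X$ multiplied on the left by an invertible matrix. So for any level-$\alpha$ test $\psi$, the test $\psi(\tilde X)$ has size at most $\alpha$ and average power at least $\inf_\Theta\E\psi$.

The rows of $\tilde X_{<\ell}$ and $X_{<\ell}$ span the same space. Hence $\tilde X_{B_\ell}=Y_\ell+(\mathsf A_\ell+\mathsf C_\ell)\tilde X_{<\ell}$, where $\mathsf C_\ell$ depends only on $X,\mathsf A_1,\dots,\mathsf A_{\ell-1}$. Choose $\varsigma_1,\varsigma_2,\dots$ successively large. Then the shifts $\mathsf C_\ell$ change the law of $(X,\mathsf A_1,\mathsf A_2,\dots)$ by arbitrarily little in total variation, under both hypotheses. Without the shifts, $\psi(\tilde X)$ is a randomized test based on $Y$.
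\end{prf}

\begin{prf}{ of the optimality part}
\emph{Step 1: the prior.} Fix $\delta>0$. There are a new grid $x_\ell=s+(L+2-\ell)h$, $1\le\ell\le L$, and numbers $f_{k\ell}=f_{\ell k}\ge0$ with $f_{\ell\ell}=0$ such that
\begin{equation}\label{profile}
h\sum_\ell f_{k\ell}<1,\qquad h^2\sum_{k,\ell}f_{k\ell}>r,\qquad h^2\sum_{k,\ell}f_{k\ell}^2x_k^2x_\ell^2<V+\delta .
\end{equation}
Indeed, take $f$ from Lemma \ref{var} with $r$ slightly increased, multiply it by a constant slightly below one, restrict it to a large compact square in $(s,\infty)^2$, and sample it off the diagonal of a fine grid.

Let $B_0$ be the first $\lfloor N-x_1\sqrt N\rfloor$ rows, and let $B_1,\dots,B_L$ have $d=\lfloor h\sqrt N\rfloor$ rows each. Let $B_{L+1}$ contain the remaining rows up to the $(p\wedge N)$th. For $1\le\ell\le L$, $P_\ell$ has rank $m_\ell\sim x_\ell\sqrt N$. Independently in each $B_k$, choose uniformly at random disjoint subsets $S_{k\ell}$ of sizes $d_{k\ell}=\lfloor f_{k\ell}hd\rfloor$, omitting pairs with $f_{k\ell}=0$. Denote the collection of these sets by $\mathsf S$.

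Put $\theta_N=(1-1/N)\theta$. For $k<\ell$, let the block of $D$ with rows $S_{\ell k}$ and columns $S_{k\ell}$ be $\theta_N\Gamma_{k\ell}$, where the $\Gamma_{k\ell}$ are independent Haar orthogonal matrices. For $i\le p-N$, let the entry $(N+i,i)$ be $\theta_N$. These indices $i$ lie in $B_0$ because $(2N-p)/\sqrt N\to\infty$. Complete $D$ by symmetry and zeros. Then $\|D\|=\theta_N$, so $\Sigma_1$ and $\Sigma_2$ are positive definite. By \eqref{profile}, the pair lies in $\Theta_N$ for large $N$. This defines $\pi$.

\emph{Step 2: the likelihood of $Y$.} Given $D$, the first $p\wedge N$ rows can be generated as follows. For $k<\ell$,
\[
X_{S_{\ell k}}=\theta_N\Gamma_{k\ell}X_{S_{k\ell}}J+G_{k\ell}(I-\theta_N^2J^2)^{1/2},
\]
and the $G_{k\ell}$ and all other rows are independent and standard normal. We may write $X_{S_{k\ell}}=Y_{S_{k\ell}}+\tilde G_{k\ell}(I-P_k)$, with $\tilde G_{k\ell}$ another independent standard normal matrix. Neither $\tilde G_{k\ell}$ nor $\Gamma_{k\ell}$ enters $Y_0,\dots,Y_{\ell-1}$. This is because the projections depend only on row spans, and the rows $S_{k\ell}$ are used only in block $\ell$.

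Let $\mathcal F_{\ell-1}$ be generated by $Y_0,\dots,Y_{\ell-1}$. Given $\mathcal F_{\ell-1}$ and $D$, the rows $y_j$, $j\in B_\ell$, are therefore independent with laws $\cN(\mu_j,P_\ell-K_j)$. For $j\in S_{\ell k}$ with $k<\ell$, the $\mu_j$ are the rows of $\Gamma_{k\ell}\Psi_k$, and
\[
\Psi_k=\theta_NY_{S_{k\ell}}JP_\ell,\qquad K_j=\theta_N^2P_\ell JP_kJP_\ell .
\]
For the other $j$, $\mu_j=0$ and $K_j=0$. Under $\PP_0$ all these rows are $\cN(0,P_\ell)$. Consequently,
\[
\frac{d\PP_\pi}{d\PP_0}=\E_{\mathsf S}\prod_{\ell=1}^L\Lambda_\ell^{\mathsf S},\qquad
\Lambda_\ell^{\mathsf S}=\E_\Gamma\prod_{j\in B_\ell}\frac{d\cN(\mu_j,P_\ell-K_j)}{d\cN(0,P_\ell)}(y_j).
\]

Let $\mathcal A_\ell\in\mathcal F_{\ell-1}$ be the event that $\|P_1JP_1\|\le C_0N^{-1/4}$ and $\|Y_k\|\le C_0N^{1/4}$ for $1\le k<\ell$. By Lemma \ref{free} and the usual bound on the norm of a Gaussian matrix, $\PP_0(\mathcal A_\ell)\to1$ for a large constant $C_0$. On $\mathcal A_\ell$ we have $\|\Psi_k\|\le C$ and $\|K_j\|\le CN^{-1/2}$. Put
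\[
\tilde\Lambda_\ell^{\mathsf S}=\Lambda_\ell^{\mathsf S}\mathbf 1_{\mathcal A_\ell},\qquad\tilde\Lambda=\E_{\mathsf S}\prod_\ell\tilde\Lambda_\ell^{\mathsf S}.
\]

\emph{Step 3: moments of one factor.} Consider two or four laws $\cN(\mu^a,P_\ell-K^a)$ on the range of $P_\ell$, with $|\mu^a|\le C$ and $\|K^a\|\le CN^{-1/2}$. Put $\bar\mu^a=\sum_{a'\ne a}\mu^{a'}$. Evaluating the Gaussian integral and expanding in the $K^a$ gives
\begin{equation}\label{replica}
\log\E_{\cN(0,P_\ell)}\prod_a\frac{d\cN(\mu^a,P_\ell-K^a)}{d\cN(0,P_\ell)}
=\sum_{a<a'}\Big(\langle\mu^a,\mu^{a'}\rangle+\frac12\tr K^aK^{a'}\Big)-\frac12\sum_a\langle\bar\mu^a,K^a\bar\mu^a\rangle+O\Big(\frac1N\Big).
\end{equation}
We sum \eqref{replica} over the $d$ rows of $B_\ell$. On $\mathcal A_\ell$, the remainders sum to $o(1)$ and the terms containing some $K^a$ sum to $O(1)$.

Let primes mark a second copy of $(\mathsf S,\Gamma)$. Put $E_j=\E_\Gamma\mu_j\mu_j^\top$, which equals $\Psi_k^\top\Psi_k/d_{k\ell}$ for $j\in S_{\ell k}$ and has norm $O(N^{-1/2})$. Given the primed copy, $\sum_j\langle\mu_j,\mu_j'\rangle$ is a sum of linear functions of the independent matrices $\Gamma_{k\ell}$. Its variance is $\sum_j\langle\mu_j',E_j\mu_j'\rangle\le C$. By Lemma \ref{haar}(b), it has bounded exponential moments of each fixed order. H\"older's inequality and \eqref{replica} with four copies now give
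\begin{equation}\label{fourth}
\E_0[(\tilde\Lambda_\ell^{\mathsf S})^4\mid\mathcal F_{\ell-1}]\le C .
\end{equation}

Next consider the three bounded sums
\[
\sum_j\langle\mu_j',E_j\mu_j'\rangle,\qquad\sum_j\langle\mu_j',K_j\mu_j'\rangle,\qquad\sum_j\langle\mu_j,K_j'\mu_j\rangle .
\]
Each consists of boundedly many terms $\tr(A\Gamma B\Gamma^\top)$, with $A$ a coordinate projection and $\|B\|=O(N^{-1/2})$. By Lemma \ref{haar}(c), each differs from its mean by $o(1)$ in $L^2$. By Lemma \ref{haar}(a), uniform integrability and \eqref{replica} with two copies, we obtain
\begin{equation}\label{second}
\E_0[\Lambda_\ell^{\mathsf S}\Lambda_\ell^{\mathsf S'}\mid\mathcal F_{\ell-1}]=\exp\Big\{\frac12\sum_{j\in B_\ell}\tr(E_j-K_j)(E_j'-K_j')\Big\}+o(1),
\end{equation}
uniformly on $\mathcal A_\ell$ and in $\mathsf S,\mathsf S'$.

\emph{Step 4: the second moment.} For $j\in S_{\ell k}$ with $k<\ell$,
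\[
E_j-K_j=\theta_N^2P_\ell JA_kJP_\ell,\qquad A_k=d_{k\ell}^{-1}\sum_{i\in S_{k\ell}}y_iy_i^\top-P_k .
\]
Let $Y\sim\PP_0$, $\mathsf S$ and $\mathsf S'$ be independent. Then $\|A_k\|$ and $\tr A_k$ are $O_P(1)$. Both $|S_{k\ell}\cap S_{k\ell}'|$ and $|S_{\ell k}\cap S_{\ell k}'|$ equal $(1+o_P(1))d_{k\ell}^2/d$.

If $k<k'$, the rows of $Y_k$ are orthogonal to the range of $P_{k'}$, so $\tr A_kA_{k'}'=-\tr A_{k'}'=O_P(1)$. If $k=k'$, expand $\tr A_kA_k'$ over pairs $(i,i')$. The terms with $i\ne i'$ are centered, are uncorrelated for different unordered pairs, and contribute $O_P(1)$. The terms with $i=i'$ contribute $(1+o_P(1))m_k^2/d$.

The law $\PP_0$ is invariant under rotations of $\mathbb R^N$. We may thus replace $J$ by an independent Haar conjugate and apply Lemma \ref{free} conditionally, with $P=P_1$:
\[
\tr(P_\ell JA_kJP_\ell JA_{k'}'J)=\mathbf 1\{k=k'\}\frac{m_k^2m_\ell^2}{N^2d}+o_P(N^{-1/2}).
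\]
Hence the exponent in \eqref{second} converges in probability to $\frac12\theta^4h^2\sum_{k<\ell}f_{k\ell}^2x_k^2x_\ell^2$, where the sum is over $k$. By \eqref{fourth}, the products $\prod_{k<\ell}\tilde\Lambda_k^{\mathsf S}\tilde\Lambda_k^{\mathsf S'}$ are bounded in $L^2$, and the left side of \eqref{second} is bounded on $\mathcal A_\ell$. Induction on $\ell$, \eqref{profile} and $\theta\le1$ give
\begin{equation}\label{chisq}
\lim\E_0\tilde\Lambda^2=\exp\Big\{\frac{\theta^4}4h^2\sum_{k,\ell}f_{k\ell}^2x_k^2x_\ell^2\Big\}\le e^{\sigma^2+\delta}.
\end{equation}
The truncation is negligible, because
\[
1-\E_0\tilde\Lambda=\sum_\ell\E_{\mathsf S}\E_0\Big[\mathbf 1_{\mathcal A_\ell^c}\prod_{k<\ell}\tilde\Lambda_k^{\mathsf S}\Big]\le C\sum_\ell\PP_0(\mathcal A_\ell^c)^{1/2}\to0 .
\]

\emph{Step 5: from the second moment to the power.} For $t\ge0$ and $\mathcal Z\sim\cN(0,1)$, put
\[
H_N(t)=\E_0(\tilde\Lambda-t)_+,\qquad H(t)=\E(e^{\sigma\mathcal Z-\sigma^2/2}-t)_+=\sup_{0<a<1}\{\Phi(\sigma-z_a)-ta\}.
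\]
Every test $\psi$ based on $Y$ satisfies
\begin{equation}\label{np}
\E_\pi\psi\le t\,\E_0\psi+H_N(t)+o(1).
\end{equation}
The nested tests are functions of $Y$, since the first $k$ rows of $Y$ and of $X$ span the same space. Applying \eqref{np} and the attainability part at every level $a$, we get $\liminf H_N(t)\ge H(t)$.

The functions $H_N$ and $H$ are nonincreasing and $1$-Lipschitz. Also $2\int_0^\infty H_N=\E_0\tilde\Lambda^2$ and $2\int_0^\infty H=e^{\sigma^2}$. Let $H_\infty$ be any subsequential pointwise limit of $H_N$. Then $H_\infty-H$ is nonnegative and $1$-Lipschitz. By \eqref{chisq} and Fatou's lemma, its integral is at most $(e^{\sigma^2+\delta}-e^{\sigma^2})/2$. It follows that
\[
H_\infty-H\le(e^{\sigma^2+\delta}-e^{\sigma^2})^{1/2}.
\]
Take $t=e^{\sigma z_\alpha-\sigma^2/2}$ in \eqref{np}, so that $t\alpha+H(t)=\Phi(\sigma-z_\alpha)$. Lemma \ref{reduce} gives
\[
\limsup\beta(\Theta_N)\le\Phi(\sigma-z_\alpha)+(e^{\sigma^2+\delta}-e^{\sigma^2})^{1/2}.
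\]
Letting $\delta\to0$ completes the proof of Theorem \ref{th2}.
\end{prf}

\subsection{Proofs of Theorem \ref{th3} and Corollary \ref{cor}}

\begin{prf}{ of Theorem \ref{th3}}
(i) The numbers $p_+$ and $p_-$ of positive and negative eigenvalues of $D$ are at most $p-N$. Pair $\min(p_+,p_-)$ positive eigendirections with negative ones. Each of the resulting planes contains a unit vector $u$ with $u^\top Du=0$. These vectors and $\ker D$ span a subspace of dimension $p-\max(p_+,p_-)\ge N$ on which the form $D$ vanishes. So some orthogonal conjugate of $D$ has a zero upper left $N\times N$ block. For the point mass $\pi$ at this matrix, $\PP_\pi=\PP_0$, and Lemma \ref{reduce} applies.

(ii) Take $\cK=\{k\}$ with $k=\lfloor N-\sqrt N\rfloor$, and reject if $\widehat Z_{11}>2z_\alpha$ or $T_0>1$. By Cauchy's interlacing theorem and $\|D\|\le C$, every pair in $\Theta(D)$ satisfies
\[
\|D_{kk}\|_F^2\ge\rho_{p-k}(D)\ge\rho_{p-N}(D)-C\sqrt N .
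\]
By Theorem \ref{th1}, the size tends to $\alpha$ and the power tends to one along every sequence of such pairs.
\end{prf}

\begin{prf}{ of Corollary \ref{cor}}
(a) If $\mathsf h>1-1/y$, a positive fraction of the eigenvalues of $D$ survive the deletion and stay away from zero, so $\rho_{p-N}(D)\ge cN$. If $\mathsf h<1-1/y$, then $\rho_{p-N}(D)=0$ for large $N$. Apply Theorem \ref{th3}.

(b) The eigenvalues of $D$ lie in $(-\tau^{-1},\tau)$, so $\rho_{p-N}(D)\ge\tr D^2-(\tau^2+\tau^{-2})(p-N)\ge r_N\sqrt N$ on $\Theta$. If $r_N\to\infty$, the test of Theorem \ref{th3}(ii) gives $\beta(\Theta)\to1$.

Conversely, take the prior of Step 1 with $\theta=\inf_N\min(\tau,\tau^{-1})$. On each pair of coordinates $(i,N+i)$, $i\le p-N$, use instead the block
\[
\Big(1-\frac1N\Big)\begin{pmatrix}0&1\\1&\gamma\end{pmatrix},
\]
whose eigenvalues are $(1-1/N)\tau$ and $-(1-1/N)\tau^{-1}$. This does not change the law of $Y$. For large $N$, the new prior is supported in $\Theta$ whenever $r_N\le\theta^2r$. Along any subsequence with this property, $\limsup\beta(\Theta)\le\Phi(\theta^2r^2/(8\sqrt3)-z_\alpha)$. This bound is less than one and tends to $\alpha$ as $r\to0$.

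(c) Here $\tr D^2<p$ always, so $\rho<p$. Take $\lceil p/2\rceil$ eigenvalues close to $1$ and the others close to $-1$. Since $\lceil p/2\rceil\le p-N$, Theorem \ref{th3}(i) applies.
\end{prf}

\end{document}
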